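# MINIMAX ESTIMATION OF TIME DEPENDENT DRIFT COEFFICIENTS FROM I.I.D. DIFFUSIONS SAMPLED AT AN ARBITRARY FREQUENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ independent copies of a scalar diffusion with drift $\sum_{k\le K}\alpha_k(t)g_k(x)$, where the $g_k$ are known and compactly supported and the $\alpha_k$ are unknown, with Sobolev regularity $s$. All paths are recorded at the same $n+1$ equidistant dates. We show that the functions $\alpha_k$ can be estimated consistently between these dates, even with two observations per path. When the $g_k$ are splines of order $p$ and $s\ge p+2$, the minimax squared $\mathbb L^2$-risk is, up to constants and for all $N$ and $n$,
$$N^{-2s/(2s+1)}+\big[n\log\big(e+N/n^{2s+p+1/2}\big)\big]^{-2s}.$$
Thus the barrier $n^{-2s}$, known for functional data on a common grid, is overcome, and there are three sampling regimes instead of two. The proof rests on an optimal stability inequality for the map from the coefficients to the transition densities.

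**Keywords and phrases:** Inhomogeneous diffusions. Low frequency data. Minimax rate. Nonlinear inverse problem. Nonparametric drift estimation. Panel data.

## 1. Introduction

Let $X_1,\dots,X_N$ be independent copies of the solution of
$$dX(t)=\sum_{k=1}^K\alpha_k(t)g_k(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad t\in[0,\tau].\tag{1}$$
Only $\mathbf a=(\alpha_1,\dots,\alpha_K)^T$ is unknown. We want to estimate it from the panel
$$X_i(t_j),\qquad 1\le i\le N,\quad 0\le j\le n,\qquad t_j=j\Delta,\quad \Delta=\tau/n.$$
The horizon $\tau$ is fixed, and no relation between $n\ge1$ and $N$ is imposed.

This drift structure was introduced by Comte and Genon-Catalot (2023). From continuously observed paths, they build projection estimators with squared risk of order at most $N^{-2s/(2s+1)}$. For discrete data they suggest discretizing the estimator, which calls for a small step $\Delta$. Panels, however, often have many individuals and very few dates.

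There is a good reason to expect that nothing can then be done. For the mean of functional data on a common grid, Cai and Yuan (2011) proved that the risk is at least of order $n^{-2s}$, however large $N$ is. The same obstruction occurs in (1) when $K=1$ and $g_1=\sigma=1$, since the law of the data only involves the integrals of $\alpha_1$ between consecutive dates. Known results for sparsely sampled diffusions avoid this difficulty. Gobet, Hoffmann and Reiß (2004) treat a fixed step with coefficients that do not depend on time. Mohammadi, Santoro and Panaretos (2021) treat linear equations with time dependent coefficients, but their dates are random and together fill the interval.

We prove that the obstruction disappears when the $g_k$ are compactly supported. The likelihood method is then consistent for every $n$, including $n=1$. Our main result, Theorem 4, gives the minimax risk for a class of functions $g_k$ that contains all spline bases of order $p\ge2$:
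$$\inf_{\bar{\mathbf a}}\sup_{\mathbf a}\mathbb E\|\bar{\mathbf a}-\mathbf a\|^2\ \asymp\ N^{-\frac{2s}{2s+1}}+\Big[n\log\Big(e+\frac{N}{n^{2s+p+1/2}}\Big)\Big]^{-2s}.\tag{2}$$
For a sparse panel, each sampling interval is therefore worth about $\log N$ dates.

Here is a heuristic explanation. A path which travels at high speed $\lambda$ between two dates stays close to a straight line. Its endpoints then reveal when it crossed the support of the drift. Among $N$ paths, speeds up to $\lambda\asymp(\Delta^{-1}\log N)^{1/2}$ occur. A knot of a spline can be resolved at the spatial scale $1/\lambda$, which gives the time resolution $\lambda^{-2}\asymp\Delta/\log N$.

The closest analytic work concerns the recovery of a time dependent potential from the map sending initial states to final states. Uniqueness was proved in dimension at least two by Caro and Ruiz (2023) for the Schrödinger equation, and by Alberola, Aroua and Caro (2026) for the heat equation. Cañizares and Zacharopoulos (2026) give logarithmic stability bounds for the former problem. We need a stability bound in dimension one, for a first order coefficient, with the best exponent and with control of the dependence on $\Delta$.

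Several of our tools have classical origins. We insert exponential solutions into an integral identity, as Sylvester and Uhlmann (1987) and Alessandrini (1988) did for the Calderón problem. Errors are absorbed by an exponential weight, in the manner of Bukhgeim and Klibanov (1981). For the Calderón problem, logarithmic rates are known to be unavoidable (Mandache (2001), Abraham and Nickl (2019)), but the exponents in those upper and lower bounds differ. We obtain matching bounds by a complex change of time which fixes the observation dates. This is related to the exponentially accurate averaging of Neishtadt (1984).

Section 2 contains the assumptions and the properties of the transition densities. The estimators, their risks and the lower bound are in Section 3, and Section 4 concludes. Proofs are gathered in Section 5, and general auxiliary results in the Appendix (Section 6).

## 2. Notation, assumptions and preliminary results

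**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\mathbb L^2([0,\tau])$-norm and $\|\cdot\|_I$ for the $\mathbb L^2(I)$-norm. We set $I_j=[t_j,t_{j+1}]$ and $\mathbf g=(g_1,\dots,g_K)^T$. The centered Gaussian density with variance $t$ is $\phi_t$, and $\mathrm i^2=-1$. For an integer $s\ge3$ and $R>0$, the parameter set is the Sobolev ball
$$\mathcal A=\Big\{\mathbf a:\ \|\mathbf a\|_{H^s}^2=\sum_{r=0}^s\|\mathbf a^{(r)}\|^2\le R^2\Big\}.$$
The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\tau,s,R$ and on the objects in the assumptions below. They never depend on $N$, on $n$ or on the element of $\mathcal A$.

### 2.1. Assumptions

**[H1]** The functions $g_k$ are Lipschitz, compactly supported and linearly independent. The function $\sigma$ is positive and $C^\infty$, and $\sigma'$ has compact support.

**[H2]** The variable $X(0)$ is independent of $W$ and has a known density $\pi_0(x)\ge c_0e^{-x^2/c_0}$, with $c_0>0$.

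**[H3]** There are an integer $p\ge2$ and a finite set $\mathcal X$ of knots such that, in the sense of distributions,
$$\mathbf g^{(p)}=\sum_{x_*\in\mathcal X}\mathbf J(x_*)\,\delta_{x_*}+\text{a bounded function},$$
where the vectors $\mathbf J(x_*)$ span $\mathbb R^K$. Moreover $s\ge p+2$.

Assumptions [H1] and [H2] are in force throughout, and [H3] is mentioned when needed. The condition on $\mathbf g$ in [H3] holds for every linearly independent family of compactly supported splines of order $p$ (degree $p-1$, class $C^{p-2}$). Indeed, a combination whose $(p-1)$-th derivative has no jump is a compactly supported polynomial, hence zero.

The change of variable $x\mapsto\int_0^xdz/\sigma(z)$ is smooth, and affine near $\pm\infty$. It preserves the assumptions, each $\mathbf J(x_*)$ being multiplied by a positive number. From now on we may therefore take $\sigma=1$, with drift
$$\mu_{\mathbf a}(t,x)=g_0(x)+\mathbf a(t)^T\mathbf g(x).$$
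Here $g_0$ is known and $C^\infty$, and $g_0,\dots,g_K$ vanish outside some interval $[-L,L]$.

### 2.2. Transition densities and distances

Let $q_j^{\mathbf a}(x,y)$ be the transition density from $t_j$ to $t_{j+1}$, $\pi_j^{\mathbf a}$ the density of $X(t_j)$, and $P_{\mathbf a}$ the law of $(X(t_j))_{0\le j\le n}$. Denote by $\mathcal K(\mathbf a,\mathbf b)$ the Kullback divergence of $P_{\mathbf a}$ from $P_{\mathbf b}$, and put
$$\mathfrak h^2(\mathbf a,\mathbf b)=\int\big(\sqrt{dP_{\mathbf a}}-\sqrt{dP_{\mathbf b}}\big)^2,\qquad d_j^2(\mathbf a,\mathbf b)=\iint\pi_j^{\mathbf a}(x)\frac{(q_j^{\mathbf a}-q_j^{\mathbf b})^2(x,y)}{\phi_\Delta(y-x)}\,dx\,dy .$$

**Proposition 1.** *Let $\mathbf a,\mathbf b\in\mathcal A$, $0\le j<n$ and $x^\circ=(|x|-L)_+$. Then:*

*(i) $q_j^{\mathbf a}(x,y)\asymp\phi_\Delta(y-x)$ and $|q_j^{\mathbf a}-q_j^{\mathbf b}|(x,y)\lesssim\phi_\Delta(x^\circ+y^\circ)$.*

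*(ii) $\pi_j^{\mathbf a}(x)\ge ce^{-Cx^2}$ and $|\pi_j^{\mathbf a}/\pi_j^{\mathbf b}-1|\lesssim\|\mathbf a-\mathbf b\|_{C^1}$. If $j\ge1$, then $\pi_j^{\mathbf a}\lesssim t_j^{-1/2}$.*

*(iii) $dP_{\mathbf a}/dP_{\mathbf b}\asymp1$ and $\mathfrak h^2\asymp\mathcal K\asymp\sum_jd_j^2\lesssim\|\mathbf a-\mathbf b\|^2$.*

## 3. Definition and study of the estimators

### 3.1. Estimation contrast

Set $\eta_N=N^{-s/(2s+1)}$. By Birman and Solomyak (1967), $\mathcal A$ contains an $\eta_N$-net $\mathcal N_N$ for $\|\cdot\|$ with $\log|\mathcal N_N|\lesssim\eta_N^{-1/s}=N\eta_N^2$. Define
$$\widehat{\mathbf a}\in\arg\min_{\mathbf h\in\mathcal N_N}\Big\{-\frac1N\sum_{i=1}^N\sum_{j=0}^{n-1}\log q_j^{\mathbf h}\big(X_i(t_j),X_i(t_{j+1})\big)\Big\}.\tag{3}$$

**Proposition 2.** *For all $\mathbf a\in\mathcal A$, $\ \mathbb P\big(\mathfrak h^2(\widehat{\mathbf a},\mathbf a)>C\eta_N^2\big)\le2e^{-N\eta_N^2}$.*

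### 3.2. Stability inequalities and risk bounds

The main difficulty is to pass from the law of the data to the coefficients.

**Theorem 1.** *There is $\vartheta>0$ such that, for all $n\ge1$, all real $\ell\ge1$ and all $\mathbf a,\mathbf b\in\mathcal A$, with $\mathfrak h=\mathfrak h(\mathbf a,\mathbf b)$,*
$$\|\mathbf a-\mathbf b\|^2\lesssim n^{-2s}+\mathfrak h^2,\tag{4}$$
$$\|\mathbf a-\mathbf b\|^2\lesssim \ell^{-s}+e^{C\ell}\,\mathfrak h^{2\vartheta}.\tag{5}$$
*Under [H3], we also have*
$$\|\mathbf a-\mathbf b\|^2\lesssim (n\ell)^{-2s}+n^{p+3}e^{C\ell}\,\mathfrak h^{2\vartheta}.\tag{6}$$

No smallness of $R$ or $\tau$ is required.

**Corollary 1.** *For all $N\ge2$ and $n\ge1$,*
$$\sup_{\mathbf a\in\mathcal A}\mathbb E\|\widehat{\mathbf a}-\mathbf a\|^2\lesssim\eta_N^2+\min\{n^{-2s},(\log N)^{-s}\}.$$
*Under [H3], there is $c_1>0$ such that this risk is $\lesssim(n\log N)^{-2s}$ whenever $n\le N^{c_1}$.*

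*Proof of Corollary 1.* The loss is bounded, so the exceptional event of Proposition 2 is negligible. Outside it, apply Theorem 1 with $\ell=\max(1,c\log N)$. For $c$ small, $e^{C\ell}\eta_N^{2\vartheta}$ is bounded by a constant times a negative power of $N$. For $c_1$ small, this power absorbs the factor $n^{p+3}(n\log N)^{2s}$. □

### 3.3. Corrected estimator for intermediate frequencies

Assume [H3], and set
$$M=N/n^{2s+p+1/2},\qquad \epsilon=\sqrt\Delta .$$
For $n>N^{c_1}$, we improve (3) by using the paths that pass near a knot. Let $\mathbf b$ be the estimator (3) computed from the first $\lfloor N/2\rfloor$ paths, and let $\mathcal I$ index the other paths.

Fix a smooth function $\chi$ with compact support in $(1,2)$ and integral one. For $\ell\ge1$ and $|\omega|\le\ell$, put
$$\Psi_\omega(x,y)=\int\chi(u)\frac{(-\mathrm i\xi)^p}{\zeta'}\,e^{\mathrm i\xi x+\zeta'(y-x)-\zeta'^2/2}\,du,\qquad \xi=u\sqrt\ell,\quad\zeta'=\frac\omega\xi+\frac{\mathrm i\xi}2.\tag{7}$$
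For a step $j$ and a knot $x_*$, define the rescaled data and transition density
$$Y_i=\frac{X_i(t_j)-x_*}{\epsilon},\qquad Y_i'=\frac{X_i(t_{j+1})-x_*}{\epsilon},\qquad\bar q^{\mathbf b}(x,y)=\epsilon\,q_j^{\mathbf b}(x_*+\epsilon x,x_*+\epsilon y).$$
The statistic
$$\widehat T_{j,x_*}(\omega)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\frac{\Psi_\omega(Y_i,Y_i')-\int\Psi_\omega(Y_i,y)\bar q^{\mathbf b}(Y_i,y)\,dy}{\epsilon^{p+1}\,\pi_j^{\mathbf b}(X_i(t_j))}\,\mathbf 1_{|Y_i|\le1/\epsilon}$$
estimates $\mathcal F_{j,x_*}(\mathbf a-\mathbf b)(\omega)$, where
$$\mathcal F_{j,x_*}\mathbf h(\omega)=\int_0^1e^{-\mathrm i\omega r}\,\mathbf J(x_*)^T\mathbf h(t_j+\Delta r)\,dr .$$
This leads to the least squares estimator
$$\widetilde{\mathbf a}\in\arg\min_{\mathbf h\in\mathcal N_N}\ \Delta\sum_{j,x_*}\int_{-\ell}^{\ell}\big|\widehat T_{j,x_*}-\mathcal F_{j,x_*}(\mathbf h-\mathbf b)\big|^2d\omega.\tag{8}$$

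**Theorem 2.** *Assume [H3]. There are $c_2,C_2>0$ such that, if $\min(n,M)\ge C_2$ and $\ell=c_2\log\min(n,M)$, then*
$$\sup_{\mathbf a\in\mathcal A}\mathbb E\|\widetilde{\mathbf a}-\mathbf a\|^2\lesssim\eta_N^2+(n\ell)^{-2s}.$$

### 3.4. Lower bound

Denote by $r_p(N,n)$ the right-hand side of (2).

**Theorem 3.** *Let $k\le K$ and $1\le p\le s$, and assume that $g_k^{(p)}$ is a finite measure. This always holds for $p=1$. Then, for all $N\ge2$ and $n\ge1$,*
$$\inf_{\bar\alpha_k}\sup_{\mathbf a\in\mathcal A}\mathbb E\|\bar\alpha_k-\alpha_k\|^2\gtrsim r_p(N,n),$$
*where the infimum is over all estimators.*

### 3.5. Discussion about rates

**Theorem 4.** *Under [H1]–[H3], for all $N\ge2$, $n\ge1$ and $k\le K$,*
$$\inf_{\bar{\mathbf a}}\sup_{\mathbf a\in\mathcal A}\mathbb E\|\bar{\mathbf a}-\mathbf a\|^2\ \asymp\ \inf_{\bar\alpha_k}\sup_{\mathbf a\in\mathcal A}\mathbb E\|\bar\alpha_k-\alpha_k\|^2\ \asymp\ r_p(N,n).$$

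*Proof of Theorem 4.* The lower bound is Theorem 3. If $n\le N^{c_1}$, use Corollary 1 and $\log(e+M)\lesssim\log N$. Suppose now $n>N^{c_1}$. If $\min(n,M)<C_2$, then $M$ is bounded, because $M\le N<n^{1/c_1}$, and the first part of Corollary 1 suffices. Otherwise $\log\min(n,M)\asymp\log(e+M)$, and Theorem 2 applies. □

For $n\asymp N^\theta$, this gives three regimes.

| Sampling | Minimax risk |
|---|---|
| $0\le\theta<1/(2s+p+1/2)$ | $(n\log N)^{-2s}$ |
| $1/(2s+p+1/2)\le\theta\le1/(2s+1)$ | $n^{-2s}$ |
| $\theta\ge1/(2s+1)$ | $N^{-2s/(2s+1)}$ |

The rate of continuous observation is thus attained exactly when $n\gtrsim N^{1/(2s+1)}$. At the other extreme, two observations per path give the rate $(\log N)^{-2s}$.

**Remark 1.** For fixed $n$ and small $\mathfrak h$, inequality (6) yields $\|\mathbf a-\mathbf b\|\lesssim|\log\mathfrak h|^{-s}$. The pairs built in Section 5.6 show that this modulus of continuity cannot be improved.

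## 4. Concluding remarks

We have determined how accurately the time dependent coefficients in (1) can be recovered from a panel, for every number of individuals and of dates. The information on what happens between two dates comes from the nonlinearity of the drift in the space variable. It is absent for a drift that is constant in space.

Some questions remain. Without [H3] and for fixed $n$, our results only place the risk between $(\log N)^{-2s}$ and $(\log N)^{-s}$. We have not treated functions $g_k$ with unbounded support, for which the example $g_1=1$ shows that some condition is necessary, nor a time dependent $\sigma$. Lastly, our estimators use $s$ and $R$ and are defined by minimization over a net. They serve to identify the optimal rate, and an adaptive, numerically efficient version is still to be found.

## 5. Proofs

### 5.1. Proof of Proposition 1

Set
$$U_{\mathbf a}(t,x)=\int_{-\infty}^x\mu_{\mathbf a}(t,y)\,dy,\qquad V_{\mathbf a}=\partial_tU_{\mathbf a}+\tfrac12\mu_{\mathbf a}^2+\tfrac12\partial_x\mu_{\mathbf a}.$$
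These functions are uniformly bounded on $\mathcal A$. In supremum norm, they are Lipschitz functions of $\mathbf a$ for the $C^1$-norm. As in Dacunha-Castelle and Florens-Zmirou (1986), the Girsanov and Itô formulas give the transition density from $t$ to $t'$ as
$$\phi_{t'-t}(y-x)\ \mathbb E\exp\Big(U_{\mathbf a}(t',y)-U_{\mathbf a}(t,x)-\int_t^{t'}V_{\mathbf a}(u,Z_u)\,du\Big),\tag{9}$$
where $Z$ is a Brownian bridge from $(t,x)$ to $(t',y)$. This proves the first part of (i). Integrating (9) against $\pi_0$ proves (ii).

The exponent in (9) is zero when $Z$ avoids $[-L,L]$. If $x$ and $y$ lie outside this interval and on the same side, a bridge of length $\Delta$ hits it with probability $e^{-2x^\circ y^\circ/\Delta}$, and
$$\phi_\Delta(y-x)e^{-2x^\circ y^\circ/\Delta}=\phi_\Delta(x^\circ+y^\circ).$$
In all other cases $|y-x|\ge x^\circ+y^\circ$. This completes (i).

In the product of the $n$ transition densities, the terms $U_{\mathbf a}$ telescope. Hence $dP_{\mathbf a}/dP_{\mathbf b}\asymp1$, uniformly in $n$. For densities whose ratio is bounded above and below, the squared Hellinger, Kullback and chi-square divergences are comparable. With the chain rule for $\mathcal K$, this gives $\mathfrak h^2\asymp\mathcal K\asymp\sum_jd_j^2$. Finally, $\mathcal K$ is at most the divergence between the laws of the whole paths, which equals $\frac12\mathbb E\int_0^\tau(\mu_{\mathbf a}-\mu_{\mathbf b})^2(t,X(t))\,dt\lesssim\|\mathbf a-\mathbf b\|^2$. □

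### 5.2. Proof of Proposition 2

The argument is standard; see Wong and Shen (1995). Let $\mathcal L_{\mathbf h}$ be the likelihood ratio of $\mathbf h$ to $\mathbf a$ for the whole sample. Choose $\mathbf h_*\in\mathcal N_N$ with $\|\mathbf h_*-\mathbf a\|\le\eta_N$. We have $\mathbb E\mathcal L_{\mathbf h}^{1/2}\le e^{-N\mathfrak h^2(\mathbf h,\mathbf a)/2}$, and Proposition 1(iii) gives $\mathbb E\mathcal L_{\mathbf h_*}^{-1}\le e^{CN\eta_N^2}$. By the Markov inequality, with probability at least $1-2e^{-N\eta_N^2}$,
$$\sum_{\mathbf h\in\mathcal N_N}\mathcal L_{\mathbf h}^{1/2}e^{N\mathfrak h^2(\mathbf h,\mathbf a)/2}\le|\mathcal N_N|e^{N\eta_N^2}\quad\text{and}\quad\mathcal L_{\mathbf h_*}\ge e^{-(C+1)N\eta_N^2}.$$
Since $\mathcal L_{\widehat{\mathbf a}}\ge\mathcal L_{\mathbf h_*}$, the result follows. □

### 5.3. Proof of Theorem 1

Write $\boldsymbol\beta=\mathbf a-\mathbf b$.

#### 5.3.1. Proof of inequality (4)

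Start two solutions $X^{\mathbf a},X^{\mathbf b}$ from $x$ at time $t_j$, with the same Brownian motion. By the Gronwall lemma, $\sup_{I_j}|X^{\mathbf a}-X^{\mathbf b}|\lesssim\int_{I_j}|\boldsymbol\beta|$. Also $\mathbb E|X^{\mathbf a}(t)-x|\lesssim\sqrt\Delta$ on $I_j$. Therefore
$$\int(y-x)(q_j^{\mathbf a}-q_j^{\mathbf b})(x,y)\,dy=\mathbf g(x)^T\int_{I_j}\boldsymbol\beta+O\Big(\sqrt\Delta\int_{I_j}|\boldsymbol\beta|\Big).$$
The square of the left-hand side is at most $\Delta\int(q_j^{\mathbf a}-q_j^{\mathbf b})^2/\phi_\Delta\,dy$. Integrate over $x\in[-L,L]$, where $\pi_j^{\mathbf a}\gtrsim1$, and use the linear independence of the $g_k$. This gives
$$\Delta^{-1}\Big|\int_{I_j}\boldsymbol\beta\Big|^2\lesssim d_j^2+\Delta\|\boldsymbol\beta\|_{I_j}^2 .$$
For $n\ge s$, Lemma 5(ii) of the Appendix yields $\|\boldsymbol\beta\|^2\lesssim\mathfrak h^2+\Delta\|\boldsymbol\beta\|^2+\Delta^{2s}$. This proves (4) for $n$ larger than a constant. For smaller $n$, (4) is trivial. □

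#### 5.3.2. Exponential solutions

In this subsection and the next, $p$ is either the integer of [H3], or $p=1$ if [H3] is not assumed. In both cases $s\ge p+2$. We work on one interval $I_j$, translated to $[0,\Delta]$.

Let $\mathcal B$ be the space of functions $f$ such that $e^{-x}f\in\mathbb L^1\cap\mathbb L^\infty$ and the derivatives of $e^{-x}f$ of orders $1,\dots,p-1$ are finite measures. Its norm is the sum of the corresponding norms and total variations. Note that $\|e^{-x}f\|_{\mathbb L^2}\le\|f\|_{\mathcal B}$.

**Lemma 1.** *If $\operatorname{Re}\zeta\ge1$, the equation*
$$\partial_tA+V_{\mathbf a}A+\zeta\partial_xA-\tfrac12\partial_x^2A=0\tag{10}$$
*has a solution $A=1+A^\sharp+A^\flat$ on $[0,\Delta]\times\mathbb R$ such that, for all $t$,*
$$\|A^\sharp(t)\|_{\mathcal B}\lesssim|\zeta|^{-1},\qquad\|\partial_xA^\sharp(t)\|_{\mathcal B}\lesssim(\operatorname{Re}\zeta)^{-1},\qquad\|e^{-x}A^\flat(t)\|_{\mathbb L^2(\mathbb R)}\lesssim|\zeta|^{-p-1}.$$
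*Moreover $\|e^{-x}\partial_xA^\flat\|_{\mathbb L^2([0,\Delta]\times\mathbb R)}\lesssim|\zeta|^{-p}$.*

*Proof of Lemma 1.* The potential $V_{\mathbf a}$ is a finite sum of products $c(t)v(x)$. Each $c$ has bounded derivatives up to order $p$, and $c^{(p+1)}$ is bounded in $\mathbb L^2$. Each $v$ is bounded, vanishes for $x<-L$ and is constant for $x>L$, and its derivatives of orders $1,\dots,p-1$ are finite measures. So $v\in\mathcal B$, and multiplication by $v$ is bounded on $\mathcal B$.

The function $\Gamma_\zeta(x)=\zeta^{-1}e^{2\zeta\min(x,0)}$ satisfies $\zeta\Gamma_\zeta'-\frac12\Gamma_\zeta''=\delta_0$, and
$$\|e^{-x}\Gamma_\zeta\|_{\mathbb L^1}\le2/|\zeta|,\qquad\|e^{-x}\Gamma_\zeta'\|_{\mathbb L^1}\le2/\operatorname{Re}\zeta .$$
These numbers bound the norms on $\mathcal B$ of the convolutions by $\Gamma_\zeta$ and $\Gamma_\zeta'$. Define
$$A_0=1,\qquad A_{m+1}=-\Gamma_\zeta*(\partial_t+V_{\mathbf a})A_m,\qquad A^\sharp=\sum_{m=1}^{p+1}A_m .$$
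The function $A_m$ involves time derivatives of the functions $c$ of total order at most $m-1$. Hence, for $1\le m\le p+1$,
$$\|A_m(t)\|_{\mathcal B}\lesssim|\zeta|^{-m},\qquad\|\partial_xA_m(t)\|_{\mathcal B}\lesssim|\zeta|^{1-m}/\operatorname{Re}\zeta .$$
Inserting $1+A^\sharp$ in (10) leaves the residual $F=(\partial_t+V_{\mathbf a})A_{p+1}$, and $\|e^{-x}F\|_{\mathbb L^2([0,\Delta]\times\mathbb R)}\lesssim|\zeta|^{-p-1}$. We take $A^\flat=e^xr$, where $r$ is the solution given by Lemma 4 of the Appendix for
$$\partial_tr=\tfrac12\partial_x^2r+(1-\zeta)\partial_xr+(\tfrac12-\zeta)r-V_{\mathbf a}r-e^{-x}F.\qquad\square$$

#### 5.3.3. A bound on Laplace transforms

Put $\mathbf G(x)=\int_{-\infty}^x\mathbf g$, $\ \bar\mu(t)=\int\mu_{\mathbf b}(t,x)\,dx$, and
$$\Phi(\kappa,\mathbf v)=\int e^{\kappa x}\,\mathbf v^T\mathbf g(x)\,e^{\mathbf v^T\mathbf G(x)}dx .$$

**Lemma 2.** *Let $\kappa,\lambda\in\mathbb C$ satisfy $1\le|\kappa|\le|\lambda|$, $|\operatorname{Re}\kappa|\le2$ and $\operatorname{Re}\lambda\ge2$. Assume that $|\kappa|\le2$ or that $\lambda$ is real. Then, with $\gamma=\operatorname{Re}(\kappa\lambda)$ and constants independent of $\kappa,\lambda$,*
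$$\Big|\int_0^\Delta e^{-\kappa\lambda t+\bar\mu(t)}\Phi(\kappa,\boldsymbol\beta(t))\,dt\Big|\lesssim\frac{\|e^{-\gamma t}\boldsymbol\beta\|_{[0,\Delta]}}{|\kappa|^p|\lambda|}+\Delta^{-1/2}e^{3|\lambda|^2\Delta}\,\mathfrak h^{\vartheta}.$$

*Proof of Lemma 2.* Let $\zeta=\lambda-\kappa/2$ and $\zeta'=\lambda+\kappa/2$. Their real parts are at least $\frac12\operatorname{Re}\lambda\ge1$, and their moduli lie in $[\frac12|\lambda|,\frac32|\lambda|]$. Take $A$ from Lemma 1.

The potential $V_{\mathbf b}-\bar\mu'$ vanishes for $x>L$. After the reflection $(t,x)\mapsto(\Delta-t,-x)$, the same construction therefore gives a solution $B=1+B^\sharp+B^\flat$ of
$$\partial_tB+\tfrac12\partial_x^2B+\zeta'\partial_xB-(V_{\mathbf b}-\bar\mu')B=0,$$
with the reflected bounds. A direct computation shows that
$$\rho=e^{U_{\mathbf a}-\zeta x+\zeta^2t/2}A,\qquad v=e^{\bar\mu-U_{\mathbf b}+\zeta'x-\zeta'^2t/2}B$$
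solve $\partial_t\rho=\frac12\partial_x^2\rho-\partial_x(\mu_{\mathbf a}\rho)$ and $\partial_tv+\frac12\partial_x^2v+\mu_{\mathbf b}\partial_xv=0$. Consequently
$$\int_0^\Delta\!\!\int(\mu_{\mathbf a}-\mu_{\mathbf b})\rho\,\partial_xv\,dx\,dt=\iint\rho(0,x)\,(q_j^{\mathbf a}-q_j^{\mathbf b})(x,y)\,v(\Delta,y)\,dx\,dy.\tag{11}$$

Indeed, when $\rho(0)$ and $v(\Delta)$ are in $\mathbb L^2$, (11) follows by differentiating $\int\rho v\,dx$. Our data belong to $\mathbb L^2(e^{-w|x|}dx)$ for some $w>0$, and we truncate them. By the weighted energy inequality, both Cauchy problems are well posed in this space, and the solutions and their gradients converge in $\mathbb L^2([0,\Delta]\times[-L,L])$. So the left-hand side converges. The right-hand side converges by Proposition 1(i).

• *The right-hand side of (11).* Let $D=|q_j^{\mathbf a}-q_j^{\mathbf b}|$. The functions $e^{-|x|}A(0,x)$ and $e^{-|y|}B(\Delta,y)$ are bounded in $\mathbb L^2$. By the Cauchy–Schwarz inequality, the right-hand side is at most
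$$Ce^{2|\lambda|^2\Delta}\Big(\iint e^{2|\lambda||y-x|+4|x|+4|y|}D^2\,dx\,dy\Big)^{1/2}.$$
For $0<\vartheta\le1/2$, Proposition 1 gives
$$D^2\lesssim\Big(\frac{\pi_j^{\mathbf a}(x)D^2}{\phi_\Delta(y-x)}\Big)^{\vartheta}\phi_\Delta(y-x)\,\Delta^{-1/2}\exp\Big(C\vartheta x^2-\frac{(x^\circ)^2+(y^\circ)^2}{4\tau}\Big).$$
Moreover $e^{2|\lambda||u|}\phi_\Delta(u)\le\Delta^{-1/2}e^{2|\lambda|^2\Delta}$. Fix $\vartheta$ with $C\vartheta\le1/(8\tau)$, apply the Hölder inequality, and use $d_j\lesssim\mathfrak h$. The right-hand side of (11) is then $O(\Delta^{-1/2}e^{3|\lambda|^2\Delta}\mathfrak h^\vartheta)$.

• *The left-hand side of (11).* Since $\zeta'^2-\zeta^2=2\kappa\lambda$, it equals
$$\zeta'\int_0^\Delta e^{-\kappa\lambda t+\bar\mu}\int e^{\kappa x}\,\boldsymbol\beta^T\mathbf g\,e^{\boldsymbol\beta^T\mathbf G}\,\Theta\,dx\,dt,\qquad\Theta=A\Big(B+\frac{\partial_xB-\mu_{\mathbf b}B}{\zeta'}\Big).$$
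As $|\zeta'|\ge1$, it is enough to show that
$$\Big\|\int e^{\kappa x}\,\mathbf g\,e^{\boldsymbol\beta^T\mathbf G}(\Theta-1)\,dx\Big\|_{[0,\Delta]}\lesssim|\kappa|^{-p}|\lambda|^{-1}.\tag{12}$$
Split $\Theta-1=\Theta_1+\Theta_2+\Theta_3$, where
$$\Theta_1=(1+A^\sharp)(1+B^\sharp)(1-\mu_{\mathbf b}/\zeta')-1,\qquad\Theta_2=(1+A^\sharp)\,\partial_xB^\sharp/\zeta'.$$
Every term of $\Theta_3$ contains $A^\flat$, $B^\flat$ or $\partial_xB^\flat/\zeta'$. Its norm in $\mathbb L^2([0,\Delta];\mathbb L^1([-L,L]))$ is therefore $O(|\lambda|^{-p-1})$, which suffices because $|\kappa|\le|\lambda|$.

On $[-L,L]$ we have $|\Theta_1|+|\Theta_2|\lesssim|\lambda|^{-1}$. This proves (12) when $|\kappa|\le2$.

If $\lambda$ is real, Lemma 1 gives more. On $(-L-1,L+1)$, the $x$-derivatives of $\Theta_1$ up to order $p$ are measures of mass $O(\lambda^{-1})$. Those of $\Theta_2$ up to order $p-1$ have mass $O(\lambda^{-2})$. The compactly supported function $\mathbf g\,e^{\boldsymbol\beta^T\mathbf G}$ has derivatives of bounded mass up to order $p$. Integrating by parts $p$ and $p-1$ times respectively, we get the bound $|\kappa|^{-p}\lambda^{-1}+|\kappa|^{1-p}\lambda^{-2}$. This gives (12). □

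In the next two subsections, $\widehat\psi(\omega)=\int_0^\Delta e^{-\mathrm i\omega t}\psi(t)\,dt$. Until $\gamma$ is fixed, the constants $C$ do not depend on it.

#### 5.3.4. Proof of inequality (5)

Discarding the intermediate dates can only decrease $\mathfrak h$, so we may take $n=1$. Let $\gamma\ge4$, and for real $\kappa\in[1,2]$ set
$$\psi_\kappa(t)=e^{-\gamma t+\bar\mu(t)}\Phi(\kappa,\boldsymbol\beta(t)).$$
Apply Lemma 2 with $p=1$ and $\lambda=(\gamma+\mathrm i\omega)/\kappa$. Since $\int d\omega/(\gamma^2+\omega^2)=\pi/\gamma$,
$$\int_{-\Omega}^\Omega|\widehat\psi_\kappa|^2\le\frac C\gamma\|e^{-\gamma t}\boldsymbol\beta\|^2+C\Omega\,e^{6\tau(\gamma^2+\Omega^2)}\mathfrak h^{2\vartheta}.$$
The function $\Phi$ is smooth, so $\|\psi_\kappa\|_{H^s}\le C_\gamma$. For $\Omega\tau\ge\ell_0$, Lemma 5(i) gives
$$\|\psi_\kappa\|^2\le\frac C\gamma\|e^{-\gamma t}\boldsymbol\beta\|^2+C_\gamma\big(\Omega^{-2s}+e^{C\Omega^2}\mathfrak h^{2\vartheta}\big).\tag{13}$$

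For $\varrho\ge0$ and a unit vector $\mathbf u$, the quantity
$$\int_1^2\Big|\int e^{\kappa x}\mathbf u^T\mathbf g\,e^{\varrho\mathbf u^T\mathbf G}dx\Big|^2d\kappa$$
is positive, because the Laplace transform of a nonzero compactly supported function cannot vanish on an interval. It is also continuous in $(\varrho,\mathbf u)$. Hence $\int_1^2|\Phi(\kappa,\mathbf v)|^2d\kappa\ge c|\mathbf v|^2$ for $\mathbf v$ in a bounded set, and so
$$\int_1^2\|\psi_\kappa\|^2d\kappa\ge c\|e^{-\gamma t}\boldsymbol\beta\|^2$$
with $c$ independent of $\gamma$. Integrate (13) in $\kappa$, and fix $\gamma$ large enough to absorb its first term. Taking $\Omega=\ell_0\sqrt\ell/\tau$ gives (5). □

#### 5.3.5. Proof of inequality (6)

Let $\mathbf g^\star(\kappa)=\int e^{\kappa x}\mathbf g(x)\,dx$. We first claim that, for $\mathbf v\in\mathbb C^K$, $|\kappa_0|\ge1$ and $0\le\operatorname{Re}\kappa_0\le1$,
$$\sup_{1\le\varrho\le2}|\mathbf v^T\mathbf g^\star(\varrho\kappa_0)|\gtrsim|\kappa_0|^{-p}|\mathbf v|.\tag{14}$$
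For bounded $\kappa_0$, this follows from analyticity, linear independence and compactness. As $|\kappa|\to\infty$ with bounded real part, [H3] and the Riemann–Lebesgue lemma give
$$(-\kappa)^p\,\mathbf v^T\mathbf g^\star(\kappa)=\sum_{x_*}\mathbf v^T\mathbf J(x_*)e^{\kappa x_*}+o(|\mathbf v|).$$
Put $\kappa=\varrho\kappa_0$ and integrate the squared modulus of the sum over $\varrho\in[1,2]$. The diagonal terms contribute at least $c|\mathbf v|^2$, and the others $O(|\mathbf v|^2/|\kappa_0|)$. This proves (14).

Also, $p$ integrations by parts give, for bounded $\mathbf v$ and bounded $\operatorname{Re}\kappa$,
$$|\Phi(\kappa,\mathbf v)-\mathbf v^T\mathbf g^\star(\kappa)|\lesssim|\kappa|^{-p}|\mathbf v|^2.\tag{15}$$

It suffices to prove (6) for $\ell$ larger than a constant. Let $\gamma\ge8$ and $\ell\ge\max(\ell_0,\gamma\tau)$, and set
$$\Omega=\ell/\Delta,\qquad\Lambda=\sqrt{\gamma\Omega},\qquad z=\gamma+\mathrm i\omega\quad(|\omega|\le\Omega).$$
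Then $\Lambda\ge\gamma$ and $|z|\le2\Omega\le\Lambda^2/4$. For $\varrho\in[1,2]$, the pair
$$\lambda=\min(|z|,\Lambda)/\varrho,\qquad\kappa=z/\lambda$$
satisfies the conditions of Lemma 2, with $\lambda$ real. The number $\kappa_0=\kappa/\varrho$ satisfies those of (14).

On the translated interval $I_j$, let $\boldsymbol\psi_j=e^{-\gamma t+\bar\mu}\boldsymbol\beta$. Combine Lemma 2 with (15), and apply (14) to $\mathbf v=\widehat{\boldsymbol\psi}_j(\omega)$:
$$|\widehat{\boldsymbol\psi}_j(\omega)|\le C\Big(\frac1{|z|}+\frac1\Lambda+\sqrt\Delta\,\|\boldsymbol\beta\|_\infty\Big)\|\boldsymbol\psi_j\|_{[0,\Delta]}+C\Lambda^p\Delta^{-1/2}e^{3\gamma\ell}\mathfrak h^\vartheta .$$
Square, integrate over $[-\Omega,\Omega]$ and use Lemma 5(i):
$$\|\boldsymbol\psi_j\|_{[0,\Delta]}^2\le C\Big(\frac1\gamma+\ell\|\boldsymbol\beta\|_\infty^2\Big)\|\boldsymbol\psi_j\|_{[0,\Delta]}^2+C\Omega^{-2s}\|\boldsymbol\psi_j^{(s)}\|_{[0,\Delta]}^2+C_\gamma n^{p+2}e^{7\gamma\ell}\mathfrak h^{2\vartheta}.$$
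Fix $\gamma$ such that $C/\gamma\le1/4$. There are two cases.

If $C\ell\|\boldsymbol\beta\|_\infty^2\le1/4$, the first term is absorbed. Summing over $j$ gives (6), because $\sum_j\|\boldsymbol\psi_j^{(s)}\|_{[0,\Delta]}^2\lesssim\|e^{\bar\mu}\boldsymbol\beta\|_{H^s}^2\lesssim1$.

Otherwise, the inequality $\|\boldsymbol\beta\|_\infty^2\lesssim\|\boldsymbol\beta\|\,\|\boldsymbol\beta\|_{H^1}$ gives $\|\boldsymbol\beta\|^2\gtrsim\ell^{-2}$. As $s\ge3$, the term $\ell^{-s}$ in (5) is then absorbed for large $\ell$. Thus $\|\boldsymbol\beta\|^2\lesssim e^{C\ell}\mathfrak h^{2\vartheta}$, and (6) holds again. The proof of Theorem 1 is complete. □

### 5.4. A series for the rescaled transition density

The following expansion is used for Theorems 2 and 3. Fix $j$ and a point $x_*\in\mathbb R$. The process $(X(t_j+\Delta r)-x_*)/\epsilon$, $0\le r\le1$, has unit diffusion coefficient, transition density $\bar q^{\mathbf a}$ and drift
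$$\nu_{\mathbf a}(r,w)=\epsilon\,\mu_{\mathbf a}(t_j+\Delta r,x_*+\epsilon w).$$
Let $S_r$ be the convolution by $\phi_r$ and $\partial$ the space derivative. Iterating the Duhamel formula gives
$$\bar q^{\mathbf a}(x,y)=\phi_1(y-x)+\sum_{m\ge1}\mathcal D_m(\nu_{\mathbf a},\dots,\nu_{\mathbf a})(x,y),\tag{16}$$
where $\mathcal D_m(\nu_1,\dots,\nu_m)$ is the kernel of
$$\int_{0<r_1<\dots<r_m<1}S_{r_1}\,\nu_1(r_1)\,\partial S_{r_2-r_1}\cdots\nu_m(r_m)\,\partial S_{1-r_m}\,dr .$$

For $r>0$ and complex $z$ with $|z-r|\le r/10$, we have
$$|\phi_z|\le C\phi_{5r/4},\qquad|\phi_z'|\le Cr^{-1/2}\phi_{5r/4}.\tag{17}$$
Hence, if $|\nu_l(r,w)|\le f_l(w)$ for $l=1,\dots,m$,
$$|\mathcal D_m(x,y)|\le\frac{C^m}{\Gamma(1+m/2)}\,\phi_{5/4}(y-x)\sup_{r_1,\dots,r_m}\mathbb E\prod_{l=1}^mf_l(Z_{r_l}).\tag{18}$$
Here $Z$ is a Brownian bridge from $x$ to $y$ on $[0,1]$, with variance parameter $5/4$. In particular (16) converges.

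Lastly, $S_rQ(x)=Q(x+r\partial)S_r$ for any polynomial $Q$. So if $\nu_l(r,w)=c_l(r)Q_l(w)$ with polynomials $Q_l$, then $\mathcal D_m$ is the kernel of
$$\int_{0<r_1<\dots<r_m<1}\prod_lc_l(r_l)\ Q_1(x+r_1\partial)\,\partial\cdots Q_m(x+r_m\partial)\,\partial\ dr\ \,S_1.\tag{19}$$
This kernel is a polynomial in $(x,y)$ times $\phi_1(y-x)$.

### 5.5. Proof of Theorem 2

As $M\ge1$, we have $\eta_N\le n^{-s}$. By Proposition 2 and (4), the function $\boldsymbol\beta=\mathbf a-\mathbf b$ satisfies $\|\boldsymbol\beta\|\lesssim n^{-s}$ outside an event of probability $O(\eta_N^2)$. We condition on the first half of the sample and assume this bound. Put $b_j=\sup_{I_j}|\boldsymbol\beta|$. Interpolation, and the Sobolev inequality on each $I_j$, give
$$\|\boldsymbol\beta\|_{C^1}\lesssim\|\boldsymbol\beta\|^{1-2/s}\lesssim n^{2-s}\lesssim\epsilon^p,\qquad\Delta\sum_jb_j^2\lesssim\|\boldsymbol\beta\|^2+\Delta^{2s}\|\boldsymbol\beta^{(s)}\|^2\lesssim n^{-2s}.\tag{20}$$

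• *Expansion near a knot $x_*$.* Let $f(w)=w_+^{p-1}/(p-1)!$. By [H3],
$$\epsilon\,\mathbf g(x_*+\epsilon w)=\epsilon\,\mathbf Q(w)+\epsilon^p\,\mathbf J(x_*)f(w)+O(\epsilon^{p+1}|w|^p),$$
where $\mathbf Q$ is a polynomial of degree less than $p$ with bounded coefficients. The same holds for $g_0$, without the middle term.

Take the difference of the series (16) for $\mathbf a$ and $\mathbf b$, and write each term as a telescoping sum with one argument equal to $\nu_{\mathbf a}-\nu_{\mathbf b}$. By (18),
$$|\bar q^{\mathbf a}-\bar q^{\mathbf b}|(x,y)\lesssim\epsilon\,b_j\,\phi_{5/4}(y-x),\tag{21}$$
and the terms with $m>p$ contribute $O(\epsilon^{p+1}b_j\phi_{5/4})$. Expand the other terms by multilinearity. Apart from the purely polynomial terms and the first order term in $f$, all carry a factor $\epsilon^{p+1}$. Thus, with $\bar\beta(r)=\mathbf J(x_*)^T\boldsymbol\beta(t_j+\Delta r)$ and some polynomial $Q$,
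$$\bar q^{\mathbf a}-\bar q^{\mathbf b}=Q(x,y)\phi_1(y-x)+\epsilon^p\mathcal D_1(\bar\beta f)+O\big(\epsilon^{p+1}b_j(1+|x|)^C\phi_{3/2}(y-x)\big).\tag{22}$$

• *Action of $\Psi_\omega$.* Integrating by parts in $u$ in (7), we get, for every $m$,
$$|\Psi_\omega(x,y)|\le C_me^{C\ell}(1+|x|)^{-m}e^{2\sqrt\ell|y-x|}.\tag{23}$$

The function $\int\Psi_\omega(x,y)Q(x,y)\phi_1(y-x)\,dy$ is a finite sum of terms $x^m\int c(u)e^{\mathrm iu\sqrt\ell x}du$, with $c$ smooth and compactly supported in $(1,2)$. Its integral in $x$ is zero, since $c$ vanishes near $0$.

For the second term of (22), set $\zeta=\zeta'-\mathrm i\xi$. Integration in $y$ shows that $\iint\Psi_\omega\mathcal D_1(\bar\beta f)$ equals
$$\int_0^1\bar\beta(r)\iint f(w)\phi_r(w-x)\Big[\int\chi(u)(-\mathrm i\xi)^pe^{\mathrm i\xi w+\zeta(w-x)-\zeta'^2r/2}du\Big]dw\,dx\,dr .$$
The bracket decays faster than any power of $w$, with at most exponential growth in $w-x$. So we may integrate in $x$ first. As $\zeta'^2-\zeta^2=2\mathrm i\omega$, the result is
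$$\int_0^1\bar\beta(r)e^{-\mathrm i\omega r}dr\ \int f(w)(-1)^p\chi_0^{(p)}(w)\,dw,\qquad\chi_0(w)=\int\chi(u)e^{\mathrm i\xi w}du.$$
The last factor is $\chi_0(0)=1$, because $f^{(p)}=\delta_0$. Hence
$$\epsilon^{-p}\iint\Psi_\omega\,(\bar q^{\mathbf a}-\bar q^{\mathbf b})=\mathcal F_{j,x_*}\boldsymbol\beta(\omega)+O(e^{C\ell}\epsilon\,b_j).\tag{24}$$

• *Bias and variance.* We have
$$\mathbb E\widehat T_{j,x_*}(\omega)=\epsilon^{-p}\int_{|x|\le1/\epsilon}\frac{\pi_j^{\mathbf a}}{\pi_j^{\mathbf b}}(x_*+\epsilon x)\int\Psi_\omega\,(\bar q^{\mathbf a}-\bar q^{\mathbf b})\,dy\,dx .$$
The ratio of densities is $1+O(\epsilon^p)$, by (20) and Proposition 1(ii). By (21) and (23), removing this ratio and the truncation costs $O(e^{C\ell}\epsilon b_j)$. So (24) bounds the bias by the same quantity.

On $[x_*-1,x_*+1]$ we have $\pi_j^{\mathbf a}/(\pi_j^{\mathbf b})^2\lesssim1$. By (23), each summand of $\widehat T_{j,x_*}(\omega)$ therefore has second moment $O(e^{C\ell}\epsilon^{-2p-1})$. Consequently
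$$\mathbb E\big|\widehat T_{j,x_*}(\omega)-\mathcal F_{j,x_*}\boldsymbol\beta(\omega)\big|^2\lesssim e^{C\ell}\big(\Delta b_j^2+n^{p+1/2}/N\big).$$
By (20), the expectation of the contrast (8) at $\mathbf h=\mathbf a$ is thus $O\big(e^{C\ell}n^{-2s}(n^{-1}+M^{-1})\big)$.

• *Conclusion.* Define the seminorm
$$\|\mathbf h\|_{\mathcal F}^2=\Delta\sum_{j,x_*}\int_{-\ell}^\ell|\mathcal F_{j,x_*}\mathbf h|^2d\omega .$$
By the Plancherel formula, $\|\mathbf h\|_{\mathcal F}\lesssim\|\mathbf h\|$. Comparing $\widetilde{\mathbf a}$ with a point of $\mathcal N_N$ nearest to $\mathbf a$, we obtain
$$\mathbb E\|\widetilde{\mathbf a}-\mathbf a\|_{\mathcal F}^2\lesssim\eta_N^2+e^{C\ell}n^{-2s}/\min(n,M).$$
For $c_2$ small, the last term is $O((n\ell)^{-2s})$. For $C_2$ large, $\ell\ge\ell_0$. Since the $\mathbf J(x_*)$ span $\mathbb R^K$, Lemma 5(i) applied on each $I_j$ then gives
$$\|\widetilde{\mathbf a}-\mathbf a\|^2\lesssim\|\widetilde{\mathbf a}-\mathbf a\|_{\mathcal F}^2+(n\ell)^{-2s}.\qquad\square$$

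### 5.6. Proof of Theorem 3

#### 5.6.1. An almost invisible oscillation

For $\omega\ge1$, $\theta\in\mathbb R$ and $0<r<1$, let
$$\varphi_\theta(r)=\big(r(1-r)\big)^{s+1}\cos\Big(\omega\log\frac r{1-r}+\theta\Big),$$
extended by zero outside $(0,1)$. This function is $C^s$, with $|\varphi_\theta^{(l)}|\lesssim\omega^l$ for $l\le s$. By the Riemann–Lebesgue lemma, $\int\varphi_0^2$ has a positive limit as $\omega\to\infty$.

**Lemma 3.** *There is a constant $h_0>0$ and, for each $\omega\ge1$, a function $\varphi$ supported in $[0,1]$, with the following properties.*

*(i) $\|\varphi-\varphi_0\|_{C^s}\lesssim e^{-h_0\omega}$, and $\varphi$ is orthogonal to the polynomials of degree at most $p^2$.*

*(ii) Let $\nu_l(r,w)=c_l(r)v_l(w)$, $l\le m$, where $|v_l|\le f_l$ and $f_l$ has at most exponential growth. Suppose that an odd number of the $c_l$ equal $\varphi$ and the others equal $1$. Then (18) holds with the additional factor $e^{-h_0\omega}$, for a larger constant $C$.*

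*Proof of Lemma 3.* Consider the time changes
$$\Xi_h(u)=\frac{e^hu}{1-u+e^hu}.$$
For real $h$, they are diffeomorphisms of $[0,1]$ which add $h$ to $\log\frac u{1-u}$. Therefore
$$\varphi_{\theta-\omega h}(\Xi_h(u))=\big(\Xi_h(u)(1-\Xi_h(u))\big)^{s+1}\cos\Big(\omega\log\frac u{1-u}+\theta\Big).\tag{25}$$
Choose $h_0$ such that $|\Xi_h'-1|\le1/10$ on $[0,1]$ for all complex $h$ with $|h|\le2h_0$.

Fix $x,y$, and let $F(\theta)$ be the value of $\mathcal D_m(x,y)$ when the odd number of nonconstant coefficients $c_l$ all equal $\varphi_\theta$. This is a trigonometric polynomial in $\theta$. It has no constant term, since $F(\theta+\pi)=-F(\theta)$.

In $F(\theta-\omega h)$, substitute $r_l=\Xi_h(u_l)$ and use (25). The cosines then no longer involve $h$. This parameter only appears in the Jacobians, in the polynomial amplitudes, and in the time increments $\Xi_h(u_{l+1})-\Xi_h(u_l)$, where $u_0=0$ and $u_{m+1}=1$. For complex $|h|<2h_0$, each increment is within relative distance $1/10$ of $u_{l+1}-u_l$. By (17), the integral is holomorphic in $h$ and bounded by the right-hand side of (18), which we call $\mathcal M$.

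By analytic continuation, $|F|\le\mathcal M$ on the strip $|\operatorname{Im}\theta|\le h_0\omega$. The $l$-th Fourier coefficient of $F$ is thus at most $\mathcal Me^{-h_0\omega|l|}$. Summing over $l\ne0$ gives $|F(0)|\lesssim\mathcal Me^{-h_0\omega}$.

The same argument gives $|\int\varphi_0(r)r^l\,dr|\lesssim e^{-h_0\omega}$ for $l\le p^2$. Take fixed functions $e_l\in C_c^\infty((0,1))$ biorthogonal to these monomials, and set
$$\varphi=\varphi_0-\sum_{l=0}^{p^2}e_l\int\varphi_0(r)r^l\,dr .$$
Then (i) holds. For (ii), expand $\varphi=\varphi_0+(\varphi-\varphi_0)$ in $\mathcal D_m$. One term is $F(0)$. Each of the other terms, fewer than $2^m$, contains a factor $\varphi-\varphi_0$ and is bounded directly by (18). □

#### 5.6.2. The family of hypotheses

Let $\mathcal J=\{\lfloor n/2\rfloor,\dots,n-1\}$ and $\delta=c(n\omega)^{-s}$. Take all coefficients equal to zero, except
$$\alpha_k(t)=\delta\sum_{j\in\mathcal J}\iota_j\,\varphi\Big(\frac{t-t_j}\Delta\Big),\qquad\iota_j\in\{-1,1\}.$$
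For $c$ small, these parameters belong to $\mathcal A$. Let $\mathbf a,\mathbf b$ be two of them which differ only in $\iota_j$. Their other transition densities coincide, so $\mathcal K(\mathbf a,\mathbf b)\lesssim d_j^2$.

Rescale around the starting point $x$ of the $j$-th step, that is, take $x_*=x$ in Section 5.4. The two rescaled drifts are $\epsilon(v_0\pm\delta\varphi v)$, with $v_0(w)=g_0(x+\epsilon w)$ and $v(w)=g_k(x+\epsilon w)$. Expand (16) by multilinearity. Only the terms with an odd number of factors $\delta\varphi v$ remain in $(\bar q^{\mathbf a}-\bar q^{\mathbf b})(0,y)$, and Lemma 3(ii) applies to all of them.

The terms with at least three such factors contribute $O(\delta^3\epsilon^3e^{-h_0\omega}\phi_{5/4}(y))$, and $\delta^2\epsilon^3\lesssim\epsilon^{p+1}$ because $p\le s$. The terms with exactly one such factor and $m>p$ contribute $O(\delta\epsilon^{p+1}e^{-h_0\omega}\phi_{5/4}(y))$.

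There remain finitely many terms, with exactly one such factor and $m\le p$. Let $Q_0$ and $Q$ be the Taylor polynomials of degree $p-1$ of $v_0$ and $v$ at $0$, using right derivatives. Put
$$\varrho(x)=\int e^{-|x-x'|/\epsilon}\,|g_k^{(p)}|(dx').$$
Then $|v_0-Q_0|(w)\lesssim\epsilon^p|w|^p$, and
$$|v-Q|(w)\le(\epsilon|w|)^{p-1}\,|g_k^{(p)}|\big([x-\epsilon|w|,x+\epsilon|w|]\big)\lesssim\epsilon^{p-1}\varrho(x)e^{2|w|}.$$
If $v_0$ and $v$ are replaced by $Q_0$ and $Q$ throughout, the term vanishes. Indeed, by (19), it is the integral of $\varphi$ against a polynomial of degree at most $m(p-1)+m-1\le p^2$. The terms containing a Taylor remainder are bounded by Lemma 3(ii). Altogether,
$$|\bar q^{\mathbf a}-\bar q^{\mathbf b}|(0,y)\lesssim\delta\,e^{-h_0\omega}\epsilon^p\big(\varrho(x)+\epsilon\big)\phi_{3/2}(y).$$

Now $\int\phi_{3/2}^2/\phi_1<\infty$, $\varrho\lesssim1$ and $\int\varrho\,dx\lesssim\epsilon$. If $n\ge2$ and $j\in\mathcal J$, then $t_j\ge\tau/3$, so $\pi_j^{\mathbf a}$ is bounded and $\int\pi_j^{\mathbf a}\varrho^2\lesssim\epsilon$. This last bound also holds for $n=1$, where $\epsilon=\sqrt\tau$. Thus, with $M=N/n^{2s+p+1/2}$,
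$$N\mathcal K(\mathbf a,\mathbf b)\lesssim N\delta^2\epsilon^{2p+1}e^{-2h_0\omega}\lesssim Me^{-2h_0\omega}.$$
Choose $\omega=C\log(e+M)$, with $C$ so large that $N\mathcal K\le1/2$ and $\int\varphi^2\gtrsim1$. Lemma 6 bounds the minimax risk from below by
$$c\,|\mathcal J|\,\delta^2\Delta\ \gtrsim\ [n\log(e+M)]^{-2s}.$$

The term $N^{-2s/(2s+1)}$ is classical. Use $m=\lceil N^{1/(2s+1)}\rceil$ disjoint smooth bumps of width $\tau/m$ and height $cm^{-s}$. By Proposition 1(iii), changing one sign gives $N\mathcal K\lesssim c^2Nm^{-2s-1}$, which is at most $1/2$ for $c$ small. Lemma 6 then gives a lower bound of order $m^{-2s}$. □

## 6. Appendix

### 6.1. A uniform solvability result

The next lemma relies on a convex weight in time, in the spirit of Agmon and Nirenberg (1963). The initial value of the solution is not prescribed. Here $\|\cdot\|_2$ is the norm of $\mathbb L^2(\mathbb R)$ and $\|\cdot\|_{2,2}$ that of $\mathbb L^2([0,\Delta]\times\mathbb R)$.

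**Lemma 4.** *Let $0<\Delta\le\tau$, $b,c\in\mathbb C$, let $V$ be real and bounded, and let $\|F\|_{2,2}<\infty$. The equation*
$$\partial_tr=\tfrac12\partial_x^2r+b\,\partial_xr+c\,r-Vr+F$$
*has a solution $r\in C([0,\Delta];\mathbb L^2(\mathbb R))$ such that*
$$\sup_t\|r(t)\|_2\le C\|F\|_{2,2},\qquad\|\partial_xr\|_{2,2}\le C(1+|b|+|c|^{1/2})\|F\|_{2,2},$$
*where $C$ depends only on $\tau$ and $\|V\|_\infty$.*

*Proof of Lemma 4.* We first show that every solution satisfies
$$\sup_t\|r(t)\|_2\le C\big(\|r(0)\|_2+\|r(\Delta)\|_2+\|F\|_{2,2}\big).\tag{26}$$
With the unitary Fourier transform in $x$, the equation reads $\partial_t\hat r+h\hat r=\hat G$, where $h(\xi)=\xi^2/2-\mathrm ib\xi-c$ and $G=F-Vr$. Set
$$\theta=2\|V\|_\infty+2,\qquad y=e^{\theta^2t^2/2}\hat r,\qquad u=\operatorname{Re}h/\theta-\theta t .$$
Then
$$\operatorname{Re}\big(e^{\theta^2t^2/2}\hat G\,\bar y\big)\tanh u=\tfrac12\partial_t\big(|y|^2\tanh u\big)+\theta\Big(\frac1{2\cosh^2u}+u\tanh u\Big)|y|^2 .$$
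The last parenthesis is at least $1/2$, since $u\tanh u\ge\tanh^2u$. Integration in $(t,\xi)$ gives
$$\tfrac\theta2\|y\|_{2,2}^2\le\tfrac12\|y(0)\|_2^2+\tfrac12\|y(\Delta)\|_2^2+\|V\|_\infty\|y\|_{2,2}^2+C\|F\|_{2,2}\|y\|_{2,2}.$$
So $\|r\|_{2,2}$, and hence $\|G\|_{2,2}$, is bounded by the right-hand side of (26). Now solve the ordinary differential equation forward if $\operatorname{Re}h(\xi)\ge0$, and backward otherwise. This gives
$$|\hat r(t)|\le|\hat r(0)|+|\hat r(\Delta)|+\int_0^\Delta|\hat G|,$$
and (26) follows.

Let $v$ be the solution of the homogeneous adjoint equation with an arbitrary terminal value $v(\Delta)\in\mathbb L^2$. After time reversal, (26) applies to $v$. Thus
$$\Big|\int_0^\Delta\langle F,v\rangle\,dt\Big|\le C\|F\|_{2,2}\big(\|v(0)\|_2+\|v(\Delta)\|_2\big).$$
By the Hahn–Banach and Riesz theorems, there are $r_0,r_1$ of norm at most $C\|F\|_{2,2}$ such that, for all such $v$,
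$$\int_0^\Delta\langle F,v\rangle\,dt=\langle r_1,v(\Delta)\rangle-\langle r_0,v(0)\rangle .$$
By duality, the solution with $r(0)=r_0$ satisfies $r(\Delta)=r_1$. Then (26) gives the first bound. The second follows by integrating
$$\tfrac12\partial_t\|r\|_2^2+\tfrac12\|\partial_xr\|_2^2\le|b|\,\|\partial_xr\|_2\|r\|_2+(|c|+\|V\|_\infty)\|r\|_2^2+\|F\|_2\|r\|_2.\qquad\square$$

### 6.2. Two inequalities for Sobolev functions

**Lemma 5.** *There are $C$ and $\ell_0\ge1$, depending only on $s$, such that the following hold.*

*(i) If $\psi\in H^s([0,\Delta])$ and $\Omega\Delta\ge\ell_0$, then, with $\widehat\psi(\omega)=\int_0^\Delta e^{-\mathrm i\omega t}\psi(t)\,dt$,*
$$\|\psi\|_{[0,\Delta]}^2\le C\int_{-\Omega}^\Omega|\widehat\psi|^2+C\Omega^{-2s}\|\psi^{(s)}\|_{[0,\Delta]}^2 .$$

*(ii) If $\psi\in H^s([0,\tau])$ and $n\ge s$, then*
$$\|\psi\|^2\le C\Delta^{-1}\sum_j\Big|\int_{I_j}\psi\Big|^2+C\Delta^{2s}\|\psi^{(s)}\|^2 .$$

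*Proof of Lemma 5.* By scaling, take $\Delta=1$.

(i) Let $E$ be an extension operator from $[0,1]$ to $\mathbb R$ which is bounded on both $\mathbb L^2$ and $H^s$. Apply the Parseval formula to $\|\psi\|_{[0,1]}^2=\langle\psi\mathbf 1_{[0,1]},E\psi\rangle$, and split the integral at $|\omega|=\Omega$. After division by $\|\psi\|_{[0,1]}$,
$$\|\psi\|_{[0,1]}\le C\|\widehat\psi\|_{[-\Omega,\Omega]}+C\Omega^{-s}\big(\|\psi\|_{[0,1]}+\|\psi^{(s)}\|_{[0,1]}\big).$$
The result follows for large $\Omega$.

(ii) A polynomial of degree less than $s$ with zero mean on $s$ consecutive intervals has $s$ zeros, so it vanishes. By compactness of the embedding $H^s\subset\mathbb L^2$, the inequality therefore holds on a block of $s$ intervals. Sum over all such blocks. □

### 6.3. The Assouad lemma

We use the following form; see Tsybakov (2009), Section 2.7.2.

**Lemma 6.** *Let $f_1,\dots,f_m$ have supports with disjoint interiors and satisfy $\|f_j\|^2\ge u$. Consider the hypotheses $f=\sum_j\iota_jf_j$, $\iota\in\{-1,1\}^m$. Suppose that the Kullback divergence between the laws of the observations is at most $1/2$ whenever two sign vectors differ in one coordinate. Then every estimator $\bar f$ satisfies $\max_\iota\mathbb E\|\bar f-f\|^2\ge c\,mu$, where $c>0$ is a numerical constant.*
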